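# Sector Bounds for Residual and Monotone Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual, inverse residual and monotone layers are three ways to turn an $L$-Lipschitz contraction into a normalizing flow. Ahn, Kim, Hong and Kim proved that the resulting function classes are related by explicit rescalings, and that the monotone class strictly contains the other two. Their proof gives each claim its own computation. We give a shorter proof that represents each class by an interval. With $a=1-L$ and $b=1+L$, the intervals are $[a,b]$, $[1/b,1/a]$ and $[a/b,b/a]$, and all four claims can be read from the endpoints. The inner product enters through a single difference of squares, which goes back to the sector bounds of Zames. We also correct two points in the printed statement.

## 1 Introduction

A normalizing flow [1] describes a probability density by an invertible change of variables. One convenient source of invertible maps is a contraction $G$. It yields the residual layer $\mathrm{Id}+G$ [2], the inverse of that layer [3], and the monotone layer $\left(\frac{\mathrm{Id}+G}{2}\right)^{-1}-\mathrm{Id}$ of Ahn et al. [4].

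The main theoretical result of [4], Theorem 4 there, compares these constructions under a common Lipschitz bound. It consists of two identities and two strict inclusions. However, its proof takes them one at a time. It completes a square for each identity, makes a decomposition and a Lipschitz estimate for each inclusion, and checks strictness by a further calculation.

We replace these calculations by arithmetic on intervals. Each class is a ball for the Lipschitz seminorm, centered at a multiple of the identity, so it is determined by the scalar maps that it contains. A classical rule from feedback theory [5] says that inversion preserves such balls. The theorem in $\mathbb R^n$ therefore reduces to the same theorem for the maps $x\mapsto tx$.

This paper makes three contributions:

- We prove all four claims from one inversion rule, whose short proof is included. No square is completed, and no monotone operator theory is used.
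- We show that the one remaining use of the inner product is necessary.
- We determine what holds at $L=0$, and what holds when the Lipschitz constant must equal $L$ exactly, as in the printed definition of [4].

## 2 Preliminaries

**Lipschitz maps.** Fix $n\ge1$, give $\mathbb R^n$ the Euclidean norm, and write $C^2=C^2(\mathbb R^n,\mathbb R^n)$. The least Lipschitz constant $\mathrm{Lip}(\cdot)$ is a seminorm on Lipschitz maps, and $\mathrm{Lip}(t\,\mathrm{Id})=|t|$. Operations on classes act elementwise. For example, $A^{-1}=\{F^{-1}\mid F\in A\}$.

**Residual blocks.** If $H\in C^2$ and $\mathrm{Lip}(H)<1$, then $\mathrm{Id}+H$ is a bijection with a $C^2$ inverse [2]. Indeed, for each $y$ the contraction $x\mapsto y-H(x)$ has exactly one fixed point, by Banach's theorem. The Jacobian $I+J_H$ is nonsingular because $\|J_H\|<1$, so the inverse is $C^2$ by the inverse function theorem. These two textbook theorems are the only outside results that we use.

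**Increments.** An *increment* of $F$ is a pair $(p,q)=(x_1-x_2,\,F(x_1)-F(x_2))$ with $x_1,x_2\in\mathbb R^n$. If $F$ is a bijection, the increments of $F^{-1}$ are exactly the swapped pairs $(q,p)$.

## 3 Sector classes

### 3.1 Motivation from scalar maps

**Example 1.** Let $G=t\,\mathrm{Id}$ with $|t|\le L<1$. The residual, inverse residual and monotone layers multiply their input by
$$1+t,\qquad \frac1{1+t},\qquad \frac{1-t}{1+t}.$$
As $t$ varies, each of these slopes fills an interval.

In one dimension, a slope $q/p$ lies in $[a,b]$ exactly when $(q-ap)(q-bp)\le0$. For $a>0$, swapping $p$ and $q$ turns this into the condition for $[1/b,1/a]$. The same argument works for vectors once the product is read as an inner product.

### 3.2 Description of the sector classes

**Definition 1.** For real numbers $a\le b$, the *sector class* of $[a,b]$ is
$$\mathcal S[a,b]=\Big\{F\in C^2\ \Big|\ \mathrm{Lip}\Big(F-\frac{a+b}2\,\mathrm{Id}\Big)\le\frac{b-a}2\Big\}.$$

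**Theorem 1.** *Sector classes obey the following rules.*

- *(a) Scaling and shifting: $\lambda\,\mathcal S[a,b]+\mu\,\mathrm{Id}=\mathcal S[\lambda a+\mu,\lambda b+\mu]$ for $\lambda>0$ and $\mu\in\mathbb R$.*
- *(b) Nesting: $\mathcal S[a,b]\subseteq\mathcal S[a',b']$ if and only if $[a,b]\subseteq[a',b']$.*
- *(c) Inversion: if $a>0$, every member of $\mathcal S[a,b]$ is a bijection, and $\mathcal S[a,b]^{-1}=\mathcal S[1/b,1/a]$.*

*Proof.* Given in Appendix A.1.

Rules (a) and (b) are elementary properties of balls. Rule (c) is Zames's inverse rule [5], in incremental form and for $C^2$ maps. We claim no novelty for these rules.

## 4 Expressive power

We now apply the rules to the classes of [4].

**Definition 2.** For $0\le L<1$, let $\mathcal G_L=\{G\in C^2\mid \mathrm{Lip}(G)\le L\}$ and
$$\mathcal R_L=\mathrm{Id}+\mathcal G_L,\qquad \mathcal I_L=(\mathrm{Id}+\mathcal G_L)^{-1},\qquad \mathcal M_L=\Big(\frac{\mathrm{Id}+\mathcal G_L}{2}\Big)^{-1}-\mathrm{Id}.$$

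**Theorem 2** (Ahn et al. [4, Theorem 4]). *For $0\le L<1$,*
$$\text{(i)}\ \ \mathcal I_L=\frac1{1-L^2}\,\mathcal R_L,\qquad\qquad \text{(ii)}\ \ \mathcal M_L=\frac{1+L^2}{1-L^2}\,\mathcal R_{\frac{2L}{1+L^2}}.$$
*For $0<L<1$,*
$$\text{(iii)}\ \ \mathcal R_L\subsetneq\mathcal M_L,\qquad\qquad \text{(iv)}\ \ \mathcal I_L\subsetneq\mathcal M_L.$$

*Proof.* Given in Appendix A.2.

The proof shows that each class is the sector class of its interval from Example 1. Table 1 lists these intervals.

| Class | Interval | The interval multiplied by $ab=1-L^2$ |
|---|---|---|
| $\mathcal R_L$ | $[a,b]$ | $[a^2b,\,ab^2]$ |
| $\mathcal I_L$ | $[1/b,\,1/a]$ | $[a,b]$ |
| $\mathcal M_L$ | $[a/b,\,b/a]$ | $[a^2,b^2]$ |

*Table 1: The three classes as intervals, with $a=1-L$ and $b=1+L$.*

**Remark on the statement.** Our wording differs from [4] in two places, and both changes are forced.

First, [4] allows $L=0$ in (iii) and (iv). At $L=0$ all three classes consist of the translations, so the inclusions hold but are not strict.

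Second, [4] prints $\mathrm{Lip}(G)=L$ in the definition of $\mathcal G_L$, although its proof works with $\mathrm{Lip}(G)\le L$. Write $\mathcal R_L^=$, $\mathcal I_L^=$ and $\mathcal M_L^=$ for the classes defined with equality. The next result, which Theorem 2 does not need, settles this literal reading.

**Theorem 3.** *Identities (i) and (ii) also hold for the classes defined with equality. For $0<L<1$, the nonempty classes $\mathcal R_L^=$ and $\mathcal I_L^=$ are disjoint from $\mathcal M_L^=$, so (iii) and (iv) fail under that reading.*

*Proof.* Given in Appendix A.3.

## 5 Related work

**Invertible layers.** Contractive residual blocks are due to Behrmann et al. [2], and Lu et al. [3] combine them with their inverses. Theorem 2 is due to Ahn et al. [4], and theirs is the only proof of all four claims that we know of. Arndt et al. [6, Remark 2.3] also observe, through a quadratic inequality, that the inverse of a residual block is a residual block up to scale. This corresponds to (i).

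**Sectors and operator classes.** Our method comes from Zames [5], who used the factored inequality $\langle q-ap,q-bp\rangle\le0$ and its transformation rules to study feedback stability. Our contribution is to identify the three flow classes as sectors and to deduce the whole theorem from their endpoints.

Giselsson and Moursi [7, Proposition 2.5] characterize sums of a multiple of the identity and a Lipschitz map by the same inequality in expanded form. Bauschke, Moffat and Wang [8, Theorem 4.4] characterize the maximally monotone operators whose Cayley operator is a contraction.

The scaled relative graph of Ryu, Hannah and Yin [9] offers another route to Theorem 2, with disks in place of our intervals. That route needs a correspondence between operator classes and planar sets, transformation theorems for this correspondence, and the geometry of circle inversion. The factored inequality makes these steps unnecessary here.

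## 6 Conclusion

The residual, inverse residual and monotone classes are the sector classes of $[a,b]$, $[1/b,1/a]$ and $[a/b,b/a]$. The two identities of Ahn et al. follow by clearing the denominator $ab$, and the two strict inclusions follow from $a<1<b$.

---

# Supplementary Material

**Overview.** Appendices A.1 and A.2 together form the complete proof of the main theorem. Appendix A.3 treats the literal reading, and Appendix B shows why the inner product is needed.

## A Proofs and derivations

### A.1 Proof of Theorem 1

Let $c=(a+b)/2$ and $r=(b-a)/2$ be the center and radius of $[a,b]$. Define $c'$ and $r'$ likewise for $[a',b']$.

(a) This follows from $\mathrm{Lip}\big((\lambda F+\mu\,\mathrm{Id})-(\lambda c+\mu)\mathrm{Id}\big)=\lambda\,\mathrm{Lip}(F-c\,\mathrm{Id})$.

(b) If $[a,b]\subseteq[a',b']$ and $F\in\mathcal S[a,b]$, then $\mathrm{Lip}(F-c'\,\mathrm{Id})\le r+|c-c'|\le r'$. The converse holds because $t\,\mathrm{Id}\in\mathcal S[a,b]$ exactly when $t\in[a,b]$.

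(c) A difference of squares gives
$$\|q-cp\|^2-\|rp\|^2=\langle q-ap,\;q-bp\rangle .$$
So a $C^2$ map lies in $\mathcal S[a,b]$ if and only if all its increments satisfy $\langle q-ap,\,q-bp\rangle\le0$.

Let $a>0$ and $F\in\mathcal S[a,b]$. Since $\mathrm{Lip}(F/c-\mathrm{Id})\le r/c<1$, Section 2 shows that $F$ has a $C^2$ inverse. The increments $(q,p)$ of $F^{-1}$ satisfy
$$\Big\langle p-\frac qb,\;p-\frac qa\Big\rangle=\frac1{ab}\,\langle q-ap,\;q-bp\rangle\le0 .$$
Hence $\mathcal S[a,b]^{-1}\subseteq\mathcal S[1/b,1/a]$. Applying this to $[1/b,1/a]$ and taking inverses gives the opposite inclusion. ∎

### A.2 Proof of Theorem 2

Put $a=1-L$ and $b=1+L$, so that $a+b=2$ and $ab=1-L^2$. By definition $\mathcal R_L=\mathcal S[a,b]$. Rules (a) and (c) give
$$\mathcal I_L=\mathcal S\Big[\frac1b,\frac1a\Big],\qquad 
\mathcal M_L=\mathcal S\Big[\frac a2,\frac b2\Big]^{-1}-\mathrm{Id}=\mathcal S\Big[\frac2b-1,\frac2a-1\Big]=\mathcal S\Big[\frac ab,\frac ba\Big].$$

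Multiplying by $ab$, we obtain
$$ab\,\mathcal I_L=\mathcal S[a,b]=\mathcal R_L,\qquad ab\,\mathcal M_L=\mathcal S[a^2,b^2]=(1+L^2)\,\mathcal R_{\frac{2L}{1+L^2}},$$
where the last step uses $(1\pm L)^2=(1+L^2)\pm2L$. These are (i) and (ii).

If $L>0$, then $a<1<b$, so both $[a,b]$ and $[1/b,1/a]$ lie in the interior of $[a/b,b/a]$. Rule (b) gives (iii) and (iv), including strictness. ∎

### A.3 Proof of Theorem 3

The two readings agree at $L=0$, so let $0<L<1$. Let $\mathcal A$ stand for $\mathcal R$, $\mathcal I$ or $\mathcal M$, and write $\mathcal A_L=\mathcal S[\alpha,\beta]$ as in A.2. In each construction the layer determines $G$, so
$$\mathcal A_L^==\mathcal A_L\setminus\bigcup_{0\le K<L}\mathcal A_K .$$

For $K<L$, the interval of $\mathcal A_K$ lies in $(\alpha,\beta)$, and its endpoints tend to $\alpha$ and $\beta$ as $K\uparrow L$. Rule (b) therefore gives
$$\mathcal A_L^==\mathcal S[\alpha,\beta]\setminus\bigcup_{\alpha<\alpha'\le\beta'<\beta}\mathcal S[\alpha',\beta'].\tag{1}$$

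The right side depends only on $[\alpha,\beta]$, and it commutes with positive scaling by rule (a). The intervals on the two sides of (i) agree, as do those of (ii). Both identities thus carry over.

The intervals of $\mathcal R_L$ and $\mathcal I_L$ lie in the interior of the interval of $\mathcal M_L$. By (1), neither class meets $\mathcal M_L^=$. Finally, the choice $G=L\,\mathrm{Id}$ shows that $\mathcal R_L^=$ and $\mathcal I_L^=$ are nonempty. ∎

## B Limitations

The proof uses the inner product only in rule (c), and this use cannot be replaced by an argument valid for every norm. Give $\mathbb R^2$ the maximum norm, let $0<L<1$, and take $G(x_1,x_2)=(Lx_2,0)$. Then $\mathrm{Lip}(G)=L$ and $(\mathrm{Id}+G)^{-1}=\mathrm{Id}-G$. The linear map $(1-L^2)(\mathrm{Id}-G)-\mathrm{Id}$ sends the unit vector $(1,1)$ to a vector of norm $L+L^2(1-L)>L$. So (i) is false for this norm.

As in [4], the results concern all $C^2$ maps with a given Lipschitz bound. They do not compare networks of a fixed size.
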